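\documentclass[11pt, reqno]{article}
\usepackage[letterpaper, total={6.5in, 9in}]{geometry}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[colorlinks, citecolor=magenta, linkcolor=blue]{hyperref}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\wbit}{\omega_{\mathrm{bit}}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\title{Exact Matrix Multiplication from Coarse Approximations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
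\maketitle

\begin{abstract}
We ask whether accepting an error in the Frobenius norm can bring matrix multiplication down to nearly quadratic cost. We show that for polynomially small error it cannot, unless exact multiplication is nearly quadratic as well. Suppose that for some fixed $c>0$, however small, a bilinear algorithm with $n^{2+o(1)}$ multiplications approximates the product of two random $n\times n$ matrices to relative error $n^{-c}$. Then integer and Boolean matrices can be multiplied \emph{exactly} and deterministically in time $O(n^{2+\eta})$, for every $\eta>0$.

The result is quantitative and needs only one finite example. A tensor of rank $Kn^2$ with relative squared error $\eps\ge 1/n$ yields an exact algorithm with exponent $2+12\sqrt{(\log K+14)/\log(1/\eps)}$. So if exact multiplication is not nearly quadratic, every bilinear algorithm obeys a polynomial speed--accuracy tradeoff. The same holds for many independent products, and hence for the approximate simultaneous triple product constructions proposed by Uffenheimer and Weinstein. The proof passes to very large minors of the approximating tensor, where each order of error is cheap to correct.
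\end{abstract}

\section{Introduction}

Many uses of matrix multiplication need only a few correct digits. \emph{Approximate matrix multiplication} (AMM) asks how much work this saves. Given $n\times n$ matrices $\bA,\bB$ and an accuracy parameter $r$, one seeks a matrix $\bC$ with
\begin{equation}\label{eq:amm}
\E\,\|\bC-\bA\bB\|_F^2\le \frac1r\,\|\bA\|_F^2\,\|\bB\|_F^2 . \tag{AMM error}
\end{equation}
Sampling and sketching achieve this in $\widetilde O(rn^2)$ time \cite{DKM06,Sar06,Pag13}. Uffenheimer and Weinstein \cite{UW25} improved the dependence on $r$ using only convolutions. They also proposed a way to go further: relax the group-theoretic framework of \cite{CU03,CKSU05} by allowing some collisions, or replace its polynomials by low-degree approximations. Their proposal raises a general question. Is there an algorithm that is much cheaper than every exact one \emph{because} it is allowed to err?

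Three values of $r$ organize what is known.
\begin{itemize}
\item Up to $r=\sqrt n$, accuracy is essentially free. One sketches the inner dimension down to $r$ and multiplies exactly. The method behind the recent bound $\omega\le 9/4$ \cite{Ope26} does this in $n^{2+o(1)}$ operations \cite{Uzn26,AvdBZ26}.
\item At $r=n$ the guarantee starts to say something about random inputs. For random sign matrices $\E\|\bA\bB\|_F^2=n^3$, so the zero matrix already achieves $r=n$. In general, \eqref{eq:amm} means relative squared error $\eps=n/r$ on these inputs.
\item For $r\gg n^2$, rounding recovers most entries of a product of sign matrices, and the problem is essentially exact.
\end{itemize}
Below the rounding threshold, the lower bounds we know of concern special kinds of algorithms, such as one abelian convolution \cite{UW25} or separate compression of the two inputs \cite{OP24}. A rank lower bound for exact multiplication does not by itself apply.\footnote{Superquadratic lower bounds for exact algebraic multiplication have been claimed by OpenAI and by Vassilevska Williams, as reported in \cite{Thin26,Rect26}. We have not seen those arguments and do not use them.} Bini's theorem \cite{Bin80} removes an error only if it can be made arbitrarily small at a fixed matrix size. An algorithm with $r=n^{1.01}$ is far from that situation: it may be off by $n^{0.49}$ in every entry.

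\subsection{Our Contributions}

We show that even such a coarse algorithm, if it is nearly quadratic, can be turned into an exact one. Our results hold for all \emph{randomized bilinear algorithms}. These include oblivious sketches, TensorSketch \cite{Pag13}, the algorithms of \cite{UW25}, and their compositions with fast matrix multiplication. Only multiplications are counted, and the coefficients may be arbitrarily large.

\begin{theorem}[Coarse Implies Exact, Informal version of Corollary~\ref{cor:zero-one}]\label{thm:intro-main}
Fix $c>0$. Suppose a bilinear algorithm achieves \eqref{eq:amm} on random sign matrices with $r=n^{1+c}$, using $n^{2+o(1)}$ multiplications. Then for every $\eta>0$, two $n\times n$ matrices of $O(\log n)$-bit integers can be multiplied exactly by a deterministic algorithm in time $O(n^{2+\eta})$.
\end{theorem}

Thus the threshold at which nearly quadratic AMM becomes as hard as exact multiplication drops from $r=n^2$ to $r=n^{1+c}$. On random inputs this covers every polynomial improvement over the zero matrix. With Gaussian inputs, the theorem extends to arithmetic circuits of degree $n^{o(1)}$ (Lemma~\ref{lem:circuits}).

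For a quantitative statement, let $\wbit$ be the infimum of all $\theta$ such that a deterministic RAM computes the integer product of two $n\times n$ zero--one matrices in time $O(n^\theta)$. Then $2\le\wbit\le\omega$, and $\wbit$ also bounds the exponents of Boolean multiplication and triangle detection. Put
\begin{equation}\label{eq:sigma}
\sigma=\frac{(\wbit-2)^2}{144}.
\end{equation}

\begin{theorem}[Speed--Accuracy Tradeoff, Informal version of Theorem~\ref{thm:tradeoff}]\label{thm:intro-tradeoff}
For $2n\le r\le n^2$, every bilinear algorithm achieving \eqref{eq:amm} on random sign matrices uses at least $2^{-15}\,n^2\,(r/n)^{\sigma}$ multiplications.
\end{theorem}

If $\wbit>2$, this rules out a cost such as $n^2\operatorname{polylog}(n/\eps)$, whether it is sought through low-degree approximation or through any other bilinear construction.

The main question left open in \cite{UW25} concerns approximate \emph{simultaneous} triple product (STPP) constructions. In these, one convolution computes many products at once, up to a few collisions. Our reduction handles independent products at no extra cost.

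\begin{theorem}[Approximate STPP, Informal version of Corollary~\ref{cor:stpp}]\label{thm:intro-stpp}
Suppose one convolution in an abelian group $G$ computes $\ell$ products of $n\times n$ matrices with at most $\eps\ell n^3$ collisions, where $1/n\le\eps\le1/2$. Then $|G|\ge 2^{-15}\,\ell n^2\,\eps^{-\sigma}$.
\end{theorem}

These results do not settle the whole tradeoff. They are lower bounds only under the hypothesis $\wbit>2$, and they leave open the range $\sqrt n<r\le n$. We return to both points in Section~\ref{sec:towards}.

\paragraph{Related work.} Earlier reductions from approximate to exact multiplication start from an algorithm that gets something exactly right. In \cite{GSS24,HS25} it is a fraction of the output entries over a finite field. For the probabilistic tensors of Karppa and Kaski \cite{KK19}, terms may be missing but no wrong term may appear. Alman and Zhang \cite{AZ23} allow wrong terms, and use such tensors for the light bulb problem. Semicontinuity of asymptotic rank \cite{CHNVZ25} applies to arbitrary errors, but only within an unspecified neighborhood that depends on the dimension.

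Our ingredients are classical. Minors and the Cauchy--Binet formula are standard in the study of tensor decompositions, see e.g.\ \cite{DD13}. Symmetrizing a large power of a construction appears in the wreath products of \cite{CKSU05} and the symmetric powers of \cite{CU13}. To our knowledge, using this operation to make errors cheap to correct is new.

\subsection{Technical Overview}

Let $M$ be the tensor of $n\times n$ matrix multiplication. Write $M=T+E$, where $T$ has rank $Kn^2$ and $\|E\|^2\le\eps\|M\|^2$.

\paragraph{Why tensor powers fail.} The natural attempt is to expand $M^{\otimes k}=(T+E)^{\otimes k}$ and keep the terms with few factors $E$. Each further factor that we keep improves the squared error by about $\eps$. But $E$ is an arbitrary tensor, with rank up to $n^4$, so each such factor also multiplies the cost by about $n^2$. The price depends on $n$, and the gain does not.

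\paragraph{Minors.} View a tensor as an $n^2\times n^2$ matrix of linear forms, and take all its $k\times k$ minors, where $k\approx n^2/q^2$. We are free to choose $q$ much smaller than $n$. Up to factors $2^{O(k)}$, three things happen.
\begin{enumerate}
\item The minors of $M$ contain the multiplication of $Q\times Q$ matrices, $Q=q^k$, and this piece is not negligible in norm.
\item By Cauchy--Binet, the minors of $T$ have rank at most $\binom{Kn^2}{k}\approx K^kQ^2$.
\item The $i\times i$ minors of \emph{any} tensor have rank at most $\binom{n^2}{i}^2\approx q^{4i}$.
\end{enumerate}
So a factor $E$ still gains $\eps$, but now costs only $q^2$. The dimension $n$ has disappeared. One complication is that a few large singular values of $E$ could spoil the gain. We move the top $k$ of them into $T$, at a cost of $2^{O(k)}$ in rank.

\paragraph{Truncation and rounding.} Keep the terms with at most $\delta k$ factors $E$. The rank is about $K^kQ^{2+2\delta}$ and the relative squared error is about $\eps^{\delta k}$. If $\log K\ll\log q\ll\delta\log(1/\eps)$, the rank is nearly quadratic in $Q$ and the error is a large inverse power of $Q$. Rounding then gives the exact product.

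\section{Preliminaries}

Logarithms are in base $2$. A \emph{tensor} $T$ of size $D$ is a $D\times D$ matrix $T(x)$ of complex linear forms in $x\in\C^D$. It computes the bilinear map $(x,y)\mapsto T(x)y$. Its \emph{rank} $\rk(T)$ is the least number of terms $p(x)\,uv^{\top}$ that sum to it, with $p$ linear and $u,v\in\C^D$. We write $\|T\|$ for the Euclidean norm of its $D^3$ coefficients, so that
\begin{equation}\label{eq:cs}
\|T(x)y\|\le\|T\|\,\|x\|\,\|y\|.
\end{equation}
The \emph{singular values} of $T$ are those of the linear map $x\mapsto T(x)$, with the Frobenius norm on matrices. Their squares sum to $\|T\|^2$, and the largest is denoted $\|T\|_{\mathrm{op}}$.

The matrix multiplication tensor is $M_n(\bA)=\bA\otimes I_n$. The tensor of $\ell$ independent products is the block-diagonal matrix
\[
M_{n,\ell}(\bA_1,\dots,\bA_\ell)=\bigoplus_{j=1}^{\ell}\bA_j\otimes I_n .
\]
It has size $D=\ell n^2$, and all its $D$ singular values equal $\sqrt n$. Under Kronecker products, norms multiply and rank is submultiplicative. Also $M_n^{\otimes t}=M_{n^t}$ after permuting coordinates.

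\begin{definition}[Approximation]
Let $K\ge1$ and $0<\eps<1$. A \emph{$(K,\eps)$-approximation} of $M_{n,\ell}$ is a tensor $T$ with
\[
\rk(T)\le K\ell n^2\qquad\text{and}\qquad\|M_{n,\ell}-T\|^2\le\eps\,\ell n^3 .
\]
\end{definition}

A \emph{randomized bilinear algorithm with $R$ multiplications} draws a tensor of rank at most $R$, independently of the input, and outputs its value on the input.

\begin{lemma}\label{lem:algo}
If such an algorithm satisfies \eqref{eq:amm} on average over uniform $\bA,\bB\in\{\pm1\}^{n\times n}$, then some tensor $T$ of rank at most $R$ has $\|M_n-T\|^2\le(n/r)\,n^3$.
\end{lemma}
\begin{proof}
The products of an entry of $\bA$ with an entry of $\bB$ are orthonormal random variables. Hence the mean squared error of a fixed $T$ is $\|M_n-T\|^2$. Its average over $T$ is at most $n^4/r$.
\end{proof}

\paragraph{Representations.} We use the following standard facts \cite{FH91,How95}. Let $1\le a\le n$, and let $\pi$ be the irreducible polynomial representation of $GL_n(\C)$ whose Young diagram is the $a\times a$ square. Write it in an orthonormal basis for a $U(n)$-invariant inner product, starting with a highest weight vector. It remains irreducible on $U(n)$.
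\begin{itemize}
\item[(R1)] The entries of $\pi(\bA)$ are forms of degree $a^2$. The entry $\pi(\bA)_{11}$ is the $a$-th power of the leading $a\times a$ minor of $\bA$.
\item[(R2)] By the hook-content formula, $\dim\pi=\prod_{i,j=1}^{a}\frac{n+j-i}{a+j-i}$.
\item[(R3)] The $GL_n\times GL_n$-module $\Lambda^{a^2}(\C^n\otimes\C^n)$ contains $\pi\otimes\pi$. This is skew Howe duality, since a square diagram equals its transpose. By Schur's lemma for $U(n)\times U(n)$, the embedding can be scaled to an isometry.
\end{itemize}

\section{Matrix Multiplication via Minors}\label{sec:minors}

Let $\cP_i$ be the space of forms of degree $i$ in $x\in\C^D$, and put
\[
\cE_i=\cP_i\otimes\Lambda^i\C^D\otimes\Lambda^i\C^D .
\]
An element $G\in\cE_i$ is a $\binom Di\times\binom Di$ matrix $G(x)$ of forms of degree $i$. Its rank is the least number of terms $p\otimes u\otimes v$ that sum to it. Its norm is defined by
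\[
\|G\|^2=\E_x\|G(x)\|_F^2,
\]
where $x$ has independent standard complex Gaussian coordinates. We give $\cP_i$ the corresponding inner product. For $i=1$ we recover tensors, with their rank and norm.

Define a product on $\bigoplus_i\cE_i$ by
\[
(p\otimes u\otimes v)(p'\otimes u'\otimes v')=pp'\otimes(u\wedge u')\otimes(v\wedge v').
\]
It is associative. It is also commutative, because the two signs cancel. Clearly $\rk(GG')\le\rk(G)\rk(G')$. For a tensor $W$ write $W^{[i]}=W^i/i!$. Expanding the power shows that $W^{[i]}(x)=\Lambda^i(W(x))$, the matrix of $i\times i$ minors of $W(x)$. The binomial theorem takes the form
\begin{equation}\label{eq:binom}
(V+W)^{[k]}=\sum_{i=0}^kV^{[k-i]}\,W^{[i]} .
\end{equation}

\subsection{Rank and Norm}

\begin{lemma}[Rank of Minors]\label{lem:rank}
Let $W$ be a tensor of size $D$, and let $0\le i\le k$.
\begin{enumerate}
\item[(a)] If $\rk(W)\le R$, then $\rk(W^{[i]})\le\binom Ri$.
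\item[(b)] If $W(x)$ depends on only $k$ linear forms in $x$, then $\rk(W^{[i]})\le4^k\binom Di$.
\item[(c)] In all cases, $\rk(W^{[i]})\le\binom Di^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), write $W=w_1+\dots+w_R$ with each $w_s$ of rank at most one. Then $w_s^2=0$, so $W^{[i]}=\sum_{|I|=i}\prod_{s\in I}w_s$. For (b), expand $W^{[i]}$ in monomials in the $k$ forms. There are $\binom{k+i-1}{i}\le4^k$ monomials, and each coefficient is a constant matrix of rank at most $\binom Di$. For (c), use one term for each entry.
\end{proof}

For $k\ge1$, define a norm on tensors by $\|W\|_{(k)}=\max\{\|W\|,\ \sqrt k\,\|W\|_{\mathrm{op}}\}$.

\begin{lemma}[Norm of Minors]\label{lem:norm}
Every tensor $W$ satisfies $\|W^{[k]}\|^2\le\big(4\|W\|_{(k)}^2/k\big)^k$.
\end{lemma}
\begin{proof}
Assume $W\ne0$. For a matrix $X$, the number $\|\Lambda^kX\|_F^2$ is the $k$-th elementary symmetric function of the squared singular values of $X$. It is therefore at most $\|X\|_F^{2k}/k!$. So for every $\tau>0$,
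\[
\|W^{[k]}\|^2\le\frac{\E_x\|W(x)\|_F^{2k}}{k!}\le\tau^{-k}\,\E_x\exp\big(\tau\|W(x)\|_F^2\big).
\]
Let $\mu_1,\dots,\mu_D$ be the squared singular values of $W$. Then $\|W(x)\|_F^2$ is distributed as $\sum_h\mu_h\xi_h$, where the $\xi_h$ are independent exponential variables of mean one. Take $\tau=k/(2\|W\|_{(k)}^2)$, so that $\tau\mu_h\le1/2$ for all $h$ and $\sum_h\tau\mu_h\le k/2$. Since $(1-y)^{-1}\le4^y$ on $[0,1/2]$, the last expectation equals $\prod_h(1-\tau\mu_h)^{-1}\le2^k$.
\end{proof}

\subsection{Extracting a Matrix Product}

\begin{lemma}[Extraction]\label{lem:extract}
Let $a,q$ be positive integers with $aq\le n$. Put $D=\ell n^2$, $k=\ell a^2$ and $Q=q^k$. There is a linear map $\Phi$ from $\cE_k$ to tensors of size $Q^2$ such that $\Phi(M_{n,\ell}^{[k]})=M_Q$, and for every $G\in\cE_k$,
\[
\rk(\Phi(G))\le\rk(G),\qquad\|\Phi(G)\|^2\le(e/a)^k\,\|G\|^2 .
\]
\end{lemma}
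\begin{proof}
For $x=(\bA_1,\dots,\bA_\ell)$ let $\Pi(x)=\pi(\bA_1)\otimes\dots\otimes\pi(\bA_\ell)$. This is an $m\times m$ matrix with entries in $\cP_k$, where $m=(\dim\pi)^\ell$. In (R2), the factors with $i=j$ equal $n/a$. The factors $(i,j)$ and $(j,i)$ multiply to
\[
\frac{n^2-(j-i)^2}{a^2-(j-i)^2}\ge\frac{n^2}{a^2}.
\]
Hence $m\ge(n/a)^k\ge Q$.

The space $\C^D$ is the orthogonal sum of $\ell$ copies of $\C^n\otimes\C^n$. So $\Lambda^k\C^D$ contains the tensor product of their $a^2$-th exterior powers, isometrically. On this subspace $\Lambda^k(M_{n,\ell}(x))$ acts as $\bigotimes_j\Lambda^{a^2}(\bA_j\otimes I_n)$. By (R3) there is an isometry $J:\C^m\otimes\C^m\to\Lambda^k\C^D$ with
\begin{equation}\label{eq:howe}
J^*\,M_{n,\ell}^{[k]}(x)\,J=\Pi(x)\otimes I_m .
\end{equation}
This holds when all $\bA_j$ are invertible, and hence as an identity of polynomials.

The Gaussian distribution of $\bA$ is invariant under left and right multiplication by unitary matrices. By Schur's lemma, the entries of $\pi(\bA)$ are orthogonal and have equal norms. An $a\times a$ Gaussian determinant $\Delta$ has $\E|\Delta|^2=a!$. So by (R1) and Jensen's inequality, the common squared norm is
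\[
\E|\Delta|^{2a}\ge(a!)^a\ge(a/e)^{a^2}.
\]
The $\bA_j$ are independent. Therefore the entries of $\Pi(x)$ are orthogonal, with a common squared norm $H\ge(a/e)^k$.

Let $Y=(Y_{uv})$ be an $m\times m$ matrix of new variables. Let $\varphi$ be the linear map on $\cP_k$ that sends $\Pi(x)_{uv}$ to $Y_{uv}$ and vanishes on the orthogonal complement of these forms. Its operator norm is $H^{-1/2}$. Given $G$, apply $\varphi$ to every entry of $J^*G(x)J$. This operation does not increase rank, and it multiplies the norm by at most $H^{-1/2}$. By \eqref{eq:howe} it sends $M_{n,\ell}^{[k]}$ to $Y\otimes I_m=M_m$.

Finally, pass from $M_m$ to $M_Q$ by setting variables to zero and deleting rows and columns. This increases neither rank nor norm. Let $\Phi$ be the composition of the two operations.
\end{proof}

Lemma~\ref{lem:extract} turns $\ell$ independent products into a single one. For exact algorithms this is usually done by Sch\"onhage's asymptotic sum inequality \cite{Sch81}, whose recursion can greatly amplify errors. The norm bound on $\Phi$ is what allows the step here.

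\section{From Coarse to Exact Multiplication}\label{sec:exact}

\subsection{A Graded Decomposition}

The next theorem is the core of the paper. Note that $n$ enters its two estimates only through the common exponent $k$.

\begin{theorem}\label{thm:graded}
Suppose $M_{n,\ell}$ has a $(K,\eps)$-approximation, and let $2\le q\le n$ be an integer. Then there is $k\ge1$ such that, with $Q=q^k$, we can write $M_Q=F_0+F_1+\dots+F_k$, where
\begin{equation}\label{eq:graded}
\rk(F_i)\le(2^{12}K)^k\,Q^2\cdot q^{2i},\qquad\|F_i\|^2\le2^{12k}\,Q^3\cdot\eps^{i}.
\end{equation}
The rank bounds are attained by decompositions with coefficients in $\Q(\sqrt{-1})$.
\end{theorem}
\begin{proof}
Put $a=\lfloor n/q\rfloor$, $k=\ell a^2$, $D=\ell n^2$ and $M=M_{n,\ell}$. Then $q\le n/a\le2q$ and $D/k=(n/a)^2$. Let $T$ be the approximation, let $R=\rk(T)\le KD$, and let $E=M-T$.

Split $E=E_1+E_2$ along its singular value decomposition, where $E_1$ carries the $k$ largest singular values. Then $E_1(x)$ depends on only $k$ linear forms. Every squared singular value of $E_2$ is at most $\|E\|^2/k$. Hence
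\begin{equation}\label{eq:norms}
\|E_2\|_{(k)}^2\le\|E\|^2\le\eps Dn,\qquad\|M\|_{(k)}^2=Dn .
\end{equation}
Let $S=T+E_1=M-E_2$. By \eqref{eq:binom},
\[
M^{[k]}=G_0+\dots+G_k,\qquad\text{where }G_i=S^{[k-i]}E_2^{[i]} .
\]
Set $F_i=\Phi(G_i)$, with $\Phi$ from Lemma~\ref{lem:extract}. These tensors sum to $M_Q$.

\emph{Rank.} Let $j\le k$. By \eqref{eq:binom}, Lemma~\ref{lem:rank}(a),(b) and Vandermonde's identity,
\[
\rk(S^{[j]})\le4^k\sum_{h=0}^{j}\binom R{j-h}\binom Dh=4^k\binom{R+D}{j}.
\]
For every positive integer $X$ we have $\binom Xj\le(X/k)^j\,k^j/j!\le e^k(X/k)^j$. With Lemma~\ref{lem:rank}(c), this gives
\[
\rk(F_i)\le4^k\binom{R+D}{k-i}\binom Di^2\le(8e^3K)^k\Big(\frac Dk\Big)^{k+i}\le(128e^3K)^k\,q^{2k+2i}.
\]
The last step uses $D/k\le4q^2$ and $i\le k$. Since $128e^3<2^{12}$, the first bound follows.

\emph{Norm.} For $z\in\C$, equation \eqref{eq:binom} gives
\[
\sum_{i=0}^kz^iG_i=(S+zE_2)^{[k]}=\big(M+(z-1)E_2\big)^{[k]}.
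\]
On the circle $|z|=\eps^{-1/2}$ we have $\|M+(z-1)E_2\|_{(k)}\le3\sqrt{Dn}$, by \eqref{eq:norms}. Apply Lemma~\ref{lem:norm} and average over the circle. By Parseval's identity,
\[
\sum_{i=0}^k\eps^{-i}\|G_i\|^2\le(36Dn/k)^k .
\]
Lemma~\ref{lem:extract} now yields
\[
\|F_i\|^2\le\eps^i\big(36e\,(n/a)^3\big)^k\le\eps^i(288e)^kQ^3<\eps^i\,2^{12k}Q^3 .
\]

\emph{Coefficients.} For $i<k$, perturb the vectors in a shortest decomposition of $F_i$ so that they lie over $\Q(\sqrt{-1})$. Then redefine $F_k=M_Q-\sum_{i<k}F_i$. The norm bounds are strict, so they survive a small enough perturbation. The new $F_k$ lies over $\Q(\sqrt{-1})$. Its entrywise decomposition has $Q^4=Q^2q^{2k}$ terms, which meets its rank bound.
\end{proof}

\subsection{Amplifying the Accuracy}

\begin{theorem}[Amplification]\label{thm:amplify}
Suppose $M_{n,\ell}$ has a $(K,\eps)$-approximation with $\eps\ge1/n$. Let $P\ge1$, and put
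\[
\theta=2+4\sqrt{\frac{P\,(\log K+14)}{\log(1/\eps)}} .
\]
There is an integer $Q\ge2$ such that for every $N=Q^t$, $t\ge1$, some tensor $\widetilde M_N$ satisfies
\[
\rk(\widetilde M_N)\le N^\theta\qquad\text{and}\qquad\|M_N-\widetilde M_N\|^2\le N^{3-P}.
\]
Moreover, a deterministic algorithm evaluates $\widetilde M_N$ exactly on zero--one matrices in time $O(N^\theta)$.
\end{theorem}
\begin{proof}
Write $\kappa=\log K+14$, $L=\log(1/\eps)$ and $u=\sqrt{P\kappa/L}$. If $u>1/4$ then $\theta>3$, and we take $\widetilde M_N=M_N$ with the schoolbook algorithm. So assume $u\le1/4$. Then $L\ge16\kappa\ge224$. Set
\[
b=\Big\lceil\sqrt{\kappa L/(2P)}\Big\rceil,\qquad q=2^b,\qquad\delta=\frac{Pb+14}{L}.
\]
We have $1\le b\le L/4+1\le L$, so $2\le q\le1/\eps\le n$. Take $k,Q$ and $F_0,\dots,F_k$ from Theorem~\ref{thm:graded}.

For $\mathbf i\in\{0,\dots,k\}^t$ write $F_{\mathbf i}=F_{i_1}\otimes\dots\otimes F_{i_t}$ and $|\mathbf i|=i_1+\dots+i_t$. There are $(k+1)^t\le2^{kt}$ such sequences, and $M_N=\sum_{\mathbf i}F_{\mathbf i}$. Define
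\[
\widetilde M_N=\sum_{|\mathbf i|\le\delta kt}F_{\mathbf i}.
\]

\emph{Error.} By \eqref{eq:graded}, each omitted term has squared norm at most $(2^{12}\eps^\delta)^{kt}N^3$. Since $N=q^{kt}$, the triangle inequality gives
\[
\|M_N-\widetilde M_N\|^2\le(2^{14}\eps^\delta)^{kt}N^3=q^{-Pkt}N^3=N^{3-P}.
\]

\emph{Rank.} Let $R_i=\lfloor(2^{12}K)^kQ^2q^{2i}\rfloor$. Then
\begin{equation}\label{eq:total}
\rk(\widetilde M_N)\le\sum_{|\mathbf i|\le\delta kt}\ \prod_{j=1}^tR_{i_j}\le(2^{13}K)^{kt}N^{2+2\delta}\le N^{2+2\delta+\kappa/b}.
\end{equation}
The choice of $b$ gives $\kappa/b\le\sqrt2\,u$ and $2\delta\le\sqrt2\,u+2(P+14)/L$. Also
\[
\frac{2(P+14)}{L}\le\frac{30P}{L}\le\frac{30}{14}\,u^2\le0.54\,u .
\]
So the last exponent in \eqref{eq:total} is at most $2+3.4u<\theta$.

\emph{Runtime.} Pad the decomposition of $F_i$ with zeros to exactly $R_i$ terms. Then $F_i$ computes $W_i^\top(U_ix\odot V_iy)$, where $\odot$ is the entrywise product and $U_i,V_i,W_i$ are $R_i\times Q^2$ matrices over $\Q(\sqrt{-1})$. These finitely many matrices do not depend on $t$, and are built into the algorithm.

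To evaluate $F_{\mathbf i}$, apply the three Kronecker products one factor at a time. Since $R_i\ge Q^2$, every intermediate vector has length at most $\prod_jR_{i_j}$. So this takes $O(tQ^2\prod_jR_{i_j})$ operations. After clearing a fixed common denominator in each factor, all numbers are Gaussian integers with $O(t)$ bits. By \eqref{eq:total}, the total time is $N^{2+3.4u}\operatorname{polylog}N=O(N^\theta)$.
\end{proof}

\begin{theorem}[Exact Multiplication]\label{thm:exact}
If $M_{n,\ell}$ has a $(K,\eps)$-approximation with $\eps\ge1/n$, for even one pair $(n,\ell)$, then
\[
\wbit\le2+12\sqrt{\frac{\log K+14}{\log(1/\eps)}} .
\]
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:amplify} with $P=9$. Pad the input matrices with zeros to a size $N=Q^t>2$, which increases the size by at most a constant factor. We have $\|M_N-\widetilde M_N\|\le N^{-3}$, and a zero--one matrix has Frobenius norm at most $N$. By \eqref{eq:cs}, every output of $\widetilde M_N$ is within $1/N<1/2$ of the corresponding entry of the product. Rounding to the nearest integer gives the product exactly.
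\end{proof}

\section{The Speed--Accuracy Tradeoff}\label{sec:tradeoff}

\subsection{Bilinear Algorithms}

Recall the constant $\sigma$ from \eqref{eq:sigma}.

\begin{theorem}\label{thm:tradeoff}
Let $1/n\le\eps\le1/2$. Every tensor $T$ with $\|M_{n,\ell}-T\|^2\le\eps\ell n^3$ satisfies
\[
\rk(T)\ge2^{-15}\,\ell n^2\,\eps^{-\sigma}.
\]
\end{theorem}
\begin{proof}
Put $D=\ell n^2$ and $R=\rk(T)$. The linear map $x\mapsto T(x)$ has a kernel of dimension at least $D-R$, while $\|M_{n,\ell}(x)\|_F^2=n\|x\|^2$ for all $x$. So $\|M_{n,\ell}-T\|^2\ge(D-R)n$, which forces $R\ge D/2$. Thus $T$ is a $(K,\eps)$-approximation with $K=2R/D\ge1$. Theorem~\ref{thm:exact} gives $\log K+14\ge\sigma\log(1/\eps)$, which is the claim.
\end{proof}

Theorem~\ref{thm:intro-tradeoff} follows from Lemma~\ref{lem:algo}, with $\ell=1$ and $\eps=n/r$.

\begin{corollary}[All Polynomial Accuracies Are Equivalent]\label{cor:zero-one}
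The following statements are equivalent.
\begin{enumerate}
\item[(a)] For some $c>0$, the tensor $M_n$ has an $(n^{o(1)},n^{-c})$-approximation along an infinite sequence of $n$.
\item[(b)] For all $P\ge1$ and $\eta>0$, there are tensors $T_N$ of rank $O(N^{2+\eta})$ with $\|M_N-T_N\|^2=O(N^{3-P})$ for all $N$.
\end{enumerate}
They hold if $\omega=2$, and they imply $\wbit=2$.
\end{corollary}
\begin{proof}
Clearly $\omega=2$ implies (b), and (b) implies (a). Assume (a). We may take $c\le1$. Along the given sequence, $(\log K+14)/\log(1/\eps)$ tends to $0$. Theorem~\ref{thm:exact} gives $\wbit=2$. Given $P$ and $\eta$, apply Theorem~\ref{thm:amplify} to one sufficiently late member of the sequence. This proves (b) when $N$ is a power of $Q$. For other $N$, restrict the tensor for the next power of $Q$.
\end{proof}

Theorem~\ref{thm:intro-main} now follows from Lemma~\ref{lem:algo}, since a product of matrices of $O(\log n)$-bit integers splits into $O(\log^2n)$ products of zero--one matrices.

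\subsection{Approximate STPP}

Let $G$ be a finite group, and let $X_j,Y_j,Z_j\subseteq G$ have size $n$ for $1\le j\le\ell$. Following \cite{UW25}, embed the entry $(x,y)$ of $\bA_j$ at $x^{-1}y$ and the entry $(y,z)$ of $\bB_j$ at $y^{-1}z$. Convolve, and read the entry $(x,z)$ of the $j$-th output at $x^{-1}z$. Their \emph{approximate simultaneous triple product quantity} $\widetilde\rho$ is the total number, over all $h,i,j$, of solutions of
\[
(x^{-1}y)(y'^{-1}z)=x'^{-1}z',\qquad(x,y)\in X_h\times Y_h,\quad(y',z)\in Y_i\times Z_i,\quad(x',z')\in X_j\times Z_j .
\]
There are $\ell n^3$ trivial solutions, with $h=i=j$ and $(x,y,z)=(x',y',z')$. The others are called collisions.

\begin{corollary}\label{cor:stpp}
Let $d_{\max}$ be the largest degree of an irreducible complex representation of $G$. If $\widetilde\rho\le(1+\eps)\ell n^3$ with $1/n\le\eps\le1/2$, then
\[
|G|\,d_{\max}\ge2^{-15}\,\ell n^2\,\eps^{-\sigma}.
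\]
\end{corollary}
\begin{proof}
The tensor $T$ of this procedure has one coefficient $1$ for each solution, and its other coefficients are $0$. The trivial solutions form $M_{n,\ell}$, so $\|M_{n,\ell}-T\|^2=\widetilde\rho-\ell n^3$. The procedure consists of linear maps and one multiplication in $\C[G]$. This algebra is a product of matrix algebras of sizes $d_1,d_2,\dots$ with $\sum_id_i^2=|G|$. Hence $\rk(T)\le\sum_id_i^3\le|G|\,d_{\max}$. Now apply Theorem~\ref{thm:tradeoff}.
\end{proof}

For abelian groups $d_{\max}=1$, and we obtain Theorem~\ref{thm:intro-stpp}. The result can also be read constructively. Abelian constructions with $|G|=O(\ell n^2)$, $n\to\infty$ and $o(\ell n^3)$ collisions would prove $\wbit=2$, however slowly the collision rate tends to zero.

\subsection{Extension to Arithmetic Circuits}

\begin{lemma}\label{lem:circuits}
Let a division-free arithmetic circuit with $R$ nonscalar multiplications compute a polynomial map $f$. Suppose that $\E\|f(\bA,\bB)-\bA\bB\|_F^2\le\eps n^3$, where all entries of $\bA,\bB$ are independent standard Gaussians.
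\begin{enumerate}
\item[(a)] If the Gaussians are complex, some tensor $T$ of rank at most $2R$ has $\|M_n-T\|^2\le\eps n^3$.
\item[(b)] If they are real and $\deg f\le d$, where $d\ge2$, some tensor $T$ of rank at most $2R$ has $\|M_n-T\|^2\le d^2\eps n^3/4$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:proofs}. Consequently, Theorem~\ref{thm:intro-main} holds for all division-free circuits on complex Gaussian inputs, and for those of degree $n^{o(1)}$ on real Gaussian inputs. Randomized circuits are covered by fixing the best choice of randomness.

\section{Towards the Full Tradeoff}\label{sec:towards}

The main remaining question is the range $\sqrt n<r\le n$. Our reduction needs $\log(1/\eps)$ to be much larger than $\log K$. It therefore says nothing about a fixed relative error, such as $1\%$, achieved with $n^2\operatorname{polylog}n$ multiplications. Averaging independent runs of an unbiased algorithm does not close the gap, because it increases $K$ and $1/\eps$ at the same rate. If $\wbit>2$, any nearly quadratic bilinear algorithm that improves on sketching must have $r\le n^{1+o(1)}$.

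A second question is whether $\wbit$ can be replaced by the algebraic exponent $\omega$. Theorem~\ref{thm:amplify} produces bilinear algorithms with arbitrarily small polynomial error, but the last step, rounding, is not algebraic. If that step could be avoided, any proof of $\omega>2$ would make our lower bounds unconditional.

Finally, we have not optimized the constants, and the reduction works at enormous matrix sizes. It limits what approximate algorithms can achieve, and is not meant as a practical way to multiply matrices.

\begin{thebibliography}{CHNVZ25}

\bibitem[AZ23]{AZ23} J. Alman and H. Zhang. Generalizations of matrix multiplication can solve the light bulb problem. FOCS, 2023.

\bibitem[AvdBZ26]{AvdBZ26} A. Amanov, M. van den Berg and J. Zuiddam. Multiplying matrices via polynomials: exposition and barriers. arXiv:2610.30054, 2026.

\bibitem[Bin80]{Bin80} D. Bini. Relations between exact and approximate bilinear algorithms. Applications. \emph{Calcolo} 17, 1980.

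\bibitem[CHNVZ25]{CHNVZ25} M. Christandl, K. Hoeberechts, H. Nieuwboer, P. Vrana and J. Zuiddam. Asymptotic tensor rank is characterized by polynomials. STOC, 2025.

\bibitem[CKSU05]{CKSU05} H. Cohn, R. Kleinberg, B. Szegedy and C. Umans. Group-theoretic algorithms for matrix multiplication. FOCS, 2005.

\bibitem[CU03]{CU03} H. Cohn and C. Umans. A group-theoretic approach to fast matrix multiplication. FOCS, 2003.

\bibitem[CU13]{CU13} H. Cohn and C. Umans. Fast matrix multiplication using coherent configurations. SODA, 2013.

\bibitem[DD13]{DD13} I. Domanov and L. De Lathauwer. On the uniqueness of the canonical polyadic decomposition of third-order tensors, Part I. \emph{SIAM J. Matrix Anal. Appl.} 34, 2013.

\bibitem[DKM06]{DKM06} P. Drineas, R. Kannan and M. Mahoney. Fast Monte Carlo algorithms for matrices I: Approximating matrix multiplication. \emph{SIAM J. Comput.} 36, 2006.

\bibitem[FH91]{FH91} W. Fulton and J. Harris. \emph{Representation Theory: A First Course}. Springer, 1991.

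\bibitem[GSS24]{GSS24} A. Gola, I. Shinkar and H. Singh. Matrix multiplication reductions. APPROX/RANDOM, 2024.

\bibitem[HS25]{HS25} S. Hirahara and N. Shimizu. Error-correction of matrix multiplication algorithms. STOC, 2025.

\bibitem[How95]{How95} R. Howe. Perspectives on invariant theory: Schur duality, multiplicity-free actions and beyond. \emph{The Schur Lectures (1992)}, Israel Math. Conf. Proc. 8, 1995.

\bibitem[KK19]{KK19} M. Karppa and P. Kaski. Probabilistic tensors and opportunistic Boolean matrix multiplication. SODA, 2019.

\bibitem[Ope26]{Ope26} OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, 2026.

\bibitem[OP24]{OP24} O. Ordentlich and Y. Polyanskiy. Optimal quantization for matrix multiplication. arXiv:2410.13780, 2024.

\bibitem[Pag13]{Pag13} R. Pagh. Compressed matrix multiplication. \emph{ACM Trans. Comput. Theory} 5, 2013.

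\bibitem[Rect26]{Rect26} Rectangular $k$-wise matrix multiplication, triangle listing, and unified fine-grained refutations. arXiv:2612.27091, 2026.

\bibitem[Sar06]{Sar06} T. Sarl\'os. Improved approximation algorithms for large matrices via random projections. FOCS, 2006.

\bibitem[Sch81]{Sch81} A. Sch\"onhage. Partial and total matrix multiplication. \emph{SIAM J. Comput.} 10, 1981.

\bibitem[Str73]{Str73} V. Strassen. Vermeidung von Divisionen. \emph{J. Reine Angew. Math.} 264, 1973.

\bibitem[Thin26]{Thin26} Optimal bilinear complexity for thin rectangular matrix multiplication. arXiv:2612.07975, 2026.

\bibitem[UW25]{UW25} Y. Uffenheimer and O. Weinstein. (Approximate) matrix multiplication via convolutions. arXiv:2510.22193, 2025.

\bibitem[Uzn26]{Uzn26} P. Uzna\'nski. Rectangular matrix multiplication from polynomial products. arXiv:2610.10494, 2026.

\end{thebibliography}

\appendix
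\section{Omitted Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:circuits}]
For a point $p=(\bA_0,\bB_0)$, let $T_p$ be the tensor given by the part of $f(\bA_0+\bA,\bB_0+\bB)$ that is bilinear in $(\bA,\bB)$. Strassen's argument \cite{Str73} shows that $\rk(T_p)\le2R$. Indeed, write $g_{ij}$ for the part of a gate $g$ of bidegree $(i,j)$ around $p$. A product gate $g=vw$ has
\[
g_{11}=v_{00}w_{11}+v_{11}w_{00}+v_{10}w_{01}+v_{01}w_{10}.
\]
Here $v_{00}$ and $w_{00}$ are scalars. So each product gate adds at most two products of linear forms to the span of the earlier bilinear parts.

Let $h(\bA,\bB)=f(\bA,\bB)-\bA\bB$. The coefficients of $T_p-M_n$ are the mixed second derivatives at $p$ of the entries of $h$, taken in one entry of $\bA$ and one entry of $\bB$.

For (a), distinct monomials are orthogonal under the complex Gaussian measure, and bilinear monomials have norm one. Hence $\|T_0-M_n\|^2\le\E\|h\|_F^2$.

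For (b), expand $h$ in orthonormal Hermite polynomials. Let $\widehat h_{\alpha,\beta}$ be the matrix coefficients, where the multi-indices $\alpha$ and $\beta$ refer to $\bA$ and $\bB$. The derivative of the normalized univariate Hermite polynomial of degree $j$ is $\sqrt j$ times the one of degree $j-1$. So for a Gaussian point $p$,
\[
\E_p\|T_p-M_n\|^2=\sum_{|\alpha|+|\beta|\le d}|\alpha|\,|\beta|\,\|\widehat h_{\alpha,\beta}\|_F^2\le\frac{d^2}{4}\,\E\|h\|_F^2 .
\]
Some point $p$ does at least as well as the average.
\end{proof}

\end{document}
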